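# Average-Case Limits of Transformer Graph Reasoning via Path Switching

Claude

*Autonomous unpublished manuscript*

## Abstract

How many layers does a transformer need to reason about a typical graph? Sanford et al. (2024) classify graph tasks by worst-case transformer size, but test the classification on Erdős–Rényi graphs, to which their lower bounds do not apply. We determine the depth needed on $G(n,d/n)$, using only their assumption, the one-cycle versus two-cycle conjecture. For fixed $d>1$, connectivity needs constant depth, shortest path needs depth $\Theta(\log\log n)$, and minimum spanning forest needs depth $\Theta(\log n)$. We also find the exact limiting accuracy for shortest path below its threshold: it is that of the best predictor that sees only the neighborhoods of the two query vertices. At $d=2$, a shallow transformer answers at most a quarter of the connected queries correctly. The lower bounds allow width $n^{1-\epsilon}$ and polynomially many pause tokens.

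## 1 Introduction

Sanford et al. [1] divide graph tasks into retrieval, parallelizable, and search tasks. They prove that logarithmic depth is necessary for the parallelizable tasks, conditional on the one-cycle versus two-cycle conjecture. Their experiments use the Erdős–Rényi graphs of GraphQA [4], and they caution that these need not resemble the hard instances.

This leaves two gaps. First, their constructions might become much shallower if they only had to work on most graphs. Second, their depth bounds do not distinguish connectivity from shortest path, since both are logarithmic in the worst case.

The usual reductions cannot settle either point. They produce unions of long paths and cycles, whereas a random graph offers statistical shortcuts. For example, the degrees of two vertices carry information about their distance. A tight lower bound must allow these shortcuts and exclude all others.

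Our contributions are as follows.

1. We prove that **shortest path on $G(n,d/n)$ has depth complexity $\Theta(\log\log_d n)$**, while constant depth decides connectivity with arbitrarily small error.
2. We determine the **optimal accuracy below this threshold**. Global attention, nearly linear width, and polynomially many pause tokens give no asymptotic advantage over counting the vertices near the query.
3. We prove that **the logarithmic lower bound of [1] survives on random inputs** for two parallelizable tasks, minimum spanning forest and component counting. Below that depth, the success probability tends to zero.

All lower bounds are conditional on the conjecture, and they also hold for massively parallel computation (MPC). The upper bounds are unconditional.

## 2 Related work

**Worst-case limits of transformers and MPC.** We use the simulations between transformers and MPC from [1, 2]. The task classes come from [3]. Conditional $\Omega(\log k)$ lower bounds for following paths of length $k$ appear in [2, 8, 9]. Later work studies width and tokenization [5, 6], and proves unconditional bounds for causally masked models [7]. These results use specially designed inputs. An unconditional superconstant MPC lower bound for a problem in $\mathsf P$, with polynomially many machines, would separate $\mathsf{NC}^1$ from $\mathsf P$ [10].

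**Reasoning on random graphs.** Abbe et al. [11] and Ye et al. [12] find that transformers trained on random graphs exploit degree heuristics. Our results quantify how far local heuristics can go, and apply to every choice of weights. Assadi, Sun, and Weinstein [13] find well-connected components in $O(\log\log n)$ MPC rounds. The closest average-case lower bound is Rossman's [14]. It is unconditional, and concerns AND/OR circuits that detect paths of length at most $\log\log n$ in layered random graphs. It does not cover softmax attention, which can count. We know of no earlier superconstant lower bound for our tasks on $G(n,p)$, for either softmax transformers or MPC.

**Techniques.** Lemma 8 combines two known ideas: Kilian's randomization of group products [15] (see also [16]), and the scaling of a short-path algorithm up to long paths [8, 9, 14]. The limiting law of distances in sparse random graphs is known [17], as are size-biasing and the Stein–Chen method [18]. Our new steps are a measure-preserving way to hide $n^{1-\eta}$ paths inside a random graph, and a Stein argument in which one comparison is computational rather than statistical.

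## 3 Average-case taxonomy of graph reasoning tasks

We use the transformer model and node/edge encoding of [1], with $N=\Theta(dn)$ input tokens. A transformer is *bounded* if its width satisfies $mH\le N^\delta$ for a fixed $\delta<1$ and it has $\mathrm{poly}(N)$ pause tokens. This covers the widths and padding of all four scaling regimes in [1]. The table illustrates our results. Formal statements and proofs are in the appendices.

| Task | Class in [1] | Input | Depth for 99% accuracy | Limiting accuracy at smaller order of depth |
|---|---|---|---|---|
| Connectivity of $s,t$ | Parallelizable | $G(n,2/n)$ | $O(1)$ | n/a |
| Shortest path | Search | $G(n,2/n)$ | $\Theta(\log\log n)$ | below 52.4% |
| Minimum spanning forest | Parallelizable | $G(n,2/n)$, random weights | $\Theta(\log n)$ | 0 |
| Number of components | Parallelizable | $G(n,1/n)$ | $\Theta(\log n)$ | 0 |

All the lower bounds rest on one statement.

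**Theorem 1** (Simplified version of Lemmas 8 and 9). *Assume Conjecture 5. Add to $G(n,d/n)$ two random disjoint paths of length $k$ from $\{a,a'\}$ to $\{b,b'\}$. Here $k=\lfloor\sqrt{\log_d n}\rfloor$ for fixed $d>1$, and $k$ is a small power of $n$ for $d=1$. A bounded transformer of depth $o(\log k)$ cannot tell whether the path from $a$ ends at $b$ or at $b'$.*

### 3.1 Connectivity and constant-depth transformers

**Theorem 2.** *For fixed $d>1$ and $\beta,\epsilon>0$, a constant-depth transformer of width $O(N^\epsilon)$ without pause tokens decides whether $s$ and $t$ are connected in $G(n,d/n)$, with error at most $\beta+o(1)$.*

This follows from the familiar fact that membership in the giant component is nearly a local property.

### 3.2 Shortest path and the local accuracy ceiling

Let $Z_r$ be the size of generation $r$ in a Poisson$(d)$ branching process. Let $\theta$ be its survival probability, and let $W,W'$ be independent copies of $\lim_r Z_r/d^r$. Define

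$$h_j(x)=e^{-xd^j}-e^{-xd^{j+1}},\qquad h(x)=\max_{j\in\mathbb Z}h_j(x),$$

$$\mathrm{Loc}_n(d)=1-\theta^2+\mathbb E\,h\!\left(\frac{WW'}{(d-1)n}\right).$$

The term $1-\theta^2$ accounts for disconnected pairs. The last term accounts for guessing the most likely distance from the growth of the two neighborhoods.

**Theorem 3.** *Fix $d>1$, and consider computing the distance from $s$ to $t$ in $G(n,d/n)$.*

1. *Under Conjecture 5, every bounded transformer of depth $o(\log\log n)$ has accuracy at most $\mathrm{Loc}_n(d)+o(1)$.*
2. *Constant depth comes within any fixed $\beta>0$ of this accuracy.*
3. *Depth $O(\log\log n)$ attains accuracy $1-o(1)$.*

*Both constructions have width $O(N^\epsilon)$ and no pause tokens.*

We have $h(0)=0$, and
$$h(x)\le\max_{0\le y\le1}(y-y^d)=(d-1)d^{-d/(d-1)}.$$
This number bounds the limiting accuracy on connected pairs. At $d=2$ it equals $1/4$, and $\theta\approx0.7968$ gives $\mathrm{Loc}_n(2)<0.524$.

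The formal theorem also covers $d\to\infty$ with $d=n^{o(1)}$. There the threshold is $\Theta(\log\log_d n)$, and shallower transformers cannot beat a constant guess. For example, take $d=(n\ln2)^{1/j}$ with an integer $j\to\infty$, $j=o(\log n)$. The distance is $j$ or $j+1$, each with probability $1/2+o(1)$, and depth $o(\log j)$ does no better than a coin flip.

### 3.3 Parallelizable tasks that remain hard

**Theorem 4.** *Under Conjecture 5, a bounded transformer of depth $o(\log n)$ succeeds with probability $o(1)$ at each of the following tasks:*

1. *counting the components of $G(n,1/n)$;*
2. *finding a minimum spanning forest of $G(n,d/n)$ with independent uniform weights, for fixed $d>1$.*

Both tasks have depth $O(\log n)$ on all inputs by Theorem 2 of [1]. That depth therefore cannot be improved even if we ask for only 1% accuracy on random inputs. Some such assumption is also unavoidable: by the equivalences in [3], an $o(\log n)$-round protocol for the two-cycle problem would give depth $o(\log n)$ for both tasks.

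**Theoretical conclusions.** On a single graph distribution, shortest path lies strictly between two parallelizable tasks. Random graphs thus separate connectivity from shortest path, but they also split the parallelizable class.

## 4 Conclusion

Passing to random inputs reduces the depth of [1] to a constant for connectivity, reduces it exponentially for shortest path, and does not reduce it for minimum spanning forest. Under the conjecture, none of these orders can be improved.

The results are asymptotic and concern representation. They make no numerical prediction for GraphQA, whose graphs have at most 20 vertices. They do suggest that experiments on large sparse graphs should report the local predictor as a baseline, since accuracy up to $\mathrm{Loc}_n(d)$ requires no global reasoning.

## A Theoretical preliminaries

### A.1 Random graphs and their encoding

Write $p=d/n$. Call $d=d(n)$ *admissible* if it is a constant greater than 1, or if $d\to\infty$ and $d=n^{o(1)}$. In the second case, set $W=W'=\theta=1$ in the definition of $\mathrm{Loc}_n(d)$. For admissible $d$, put $J=\log_d n$, so that $J\to\infty$ and $J=O(\log n)$.

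Fix distinct vertices $s,t$, and let $D\in\mathbb N\cup\{\infty\}$ be their distance. Write $\mathrm{comp}(G)$ for the number of components. "With high probability" means with probability $1-o(1)$. All $o(1)$ terms are uniform over the functions, vertex labels, and path lengths under discussion.

The input consists of $n$ vertex tokens, $\lceil dn\rceil$ edge slots, and one task token. Edges are listed according to a fixed order on vertex pairs, and unused slots are blank. Excess edges, which exist with probability $o(1)$, are dropped. Our bounds are uniform in the order and in $s,t$, so they also hold when these are chosen at random.

We use two standard facts for fixed $d>1$. For fixed $r$, the radius-$r$ balls around $s$ and $t$ converge in total variation to two independent Poisson$(d)$ trees cut at depth $r$. Also, $Z_r/d^r\to W$ almost surely, and $W>0$ almost surely on survival [20].

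### A.2 Transformers and MPC

Transformers have depth $L$, embedding dimension $m$, $H$ heads, arbitrary tokenwise MLPs, and $O(\log N)$-bit precision. For $\delta<1$, a transformer is *$(\delta,C)$-bounded* if $mH\le N^\delta$ and it has at most $N^C$ pause tokens.

A $(\gamma,\delta)$-MPC protocol on $N$ words has local memory $O(N^\delta)$ and total memory $O(N^{1+\gamma})$. In each round, each machine computes an arbitrary function of its memory, then sends and receives messages within its memory bound. As in [1], protocols are deterministic and may be chosen separately for each input size.

**Conjecture 5** (One cycle versus two cycles, as in [1]). *For all $\gamma>0$ and $\delta\in(0,1)$, there is $\kappa_0>0$ such that, for all large even $\nu$, a $(\gamma,\delta)$-MPC protocol needs at least $\kappa_0\log\nu$ rounds to distinguish one cycle of length $\nu$ from two of length $\nu/2$.*

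**Fact 6** ([1], formal version of Theorem 1). *If $0<\gamma<\delta<\delta'<1$, an $R$-round $(\gamma,\delta)$-MPC protocol is simulated, for large $N$, by a single-head transformer of depth $O(R)$ and embedding dimension $O(N^{\delta'})$ without pause tokens.*

**Fact 7** ([2], Theorem 3.4, as restated in [1]). *For $\delta<\delta'<1$, a $(\delta,C)$-bounded transformer of depth $L$ is simulated in $O(L)$ MPC rounds with local memory $O(N^{\delta'})$ and polynomially many machines. The constants depend only on $\delta,\delta',C$.*

Sorting and prefix sums take $O(1)$ rounds with linear total memory [19]. With polynomially many machines, so does copying a word to polynomially many fixed locations.

Fix $\sigma\in(0,1)$ and $C'$, and put $\eta=(1-\sigma)/4$. A function from graphs on $[n]$ to $O(1)$ words is *$R$-round computable* if $n^{C'}$ machines with $n^\sigma$ words each compute it from the adjacency matrix in $R$ rounds. Prefix sums convert this matrix into the token sequence. By Fact 7, the answer of a $(\delta,C)$-bounded transformer is therefore $O(L)$-round computable, for $\sigma,C'$ depending only on $\delta,C$.

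## B Multi-layer transformers on random graphs

We state our tools in B.1, derive the results of Section 3 in B.2 and B.3, and prove the tools in Appendix C.

### B.1 Blindness, switching, and planting

A *frame* is a graph $F$ on $[n]$ together with disjoint vertex sets $V_0,\dots,V_k$ of a common size $w\ge n^{1-\eta}$. A *wiring* is a tuple of bijections $\pi_i:V_{i-1}\to V_i$ for $1\le i\le k$. We write $M$ for its set of edges and $\pi=\pi_k\circ\dots\circ\pi_1$.

A function $f$ of graphs is *$k$-blind* if the following holds for every frame, all distinct $a,a'\in V_0$, and all distinct $b,b'\in V_k$. For a uniform wiring, conditioning on $\pi(a)=b$ and $\pi(a')=b'$ changes the law of $f(F\cup M)$ by at most $2/n$ in total variation.

Constant functions are blind. If $f$ is blind, so is any function of $f$, and so is $G\mapsto f(G\cup K)$ for any fixed graph $K$.

**Lemma 8** (Shallow functions are blind). *Assume Conjecture 5. There is $\kappa_1=\kappa_1(\sigma,C')>0$ such that, if $k\to\infty$ and $n$ is large, every function computable in at most $\kappa_1\log k$ rounds is $k$-blind.*

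This is our only use of the conjecture. In the next three lemmas, $1\le d\le n^{o(1)}$, and $G$ has independent edges of probability $p$ on a set $\Omega\subseteq[n]$ of size $n-O(1)$.

Fix distinct $a,a',b,b'\in\Omega$. Choose $2k-2$ further distinct vertices uniformly, forming sequences $u,u'$ of length $k-1$. Let $\Pi^=$ consist of the paths $(a,u,b)$ and $(a',u',b')$. Let $\Pi^\times$ consist of $(a,u,b')$ and $(a',u',b)$. The *active set* $A$ contains these $2k+2$ planted vertices, and contains every other vertex of $\Omega$ independently with probability $\alpha$.

**Lemma 9** (Switching). *Suppose that $k\to\infty$, $\alpha\le1/d$, and $\alpha(\alpha d)^kk^{-10}\ge3n^{-\eta}$. If $f$ is $k$-blind, then the laws of*
$$\bigl(f(\Gamma),\ G-A,\ \mathrm{comp}(\Gamma[A])\bigr)$$
*for $\Gamma=G\cup\Pi^=$ and for $\Gamma=G\cup\Pi^\times$ are at total variation distance $o(1)$.*

Let $S,T,U\subseteq\Omega$ be disjoint, with $|U|\ge n-O(n^{1/10})$. An *$S$–$U$ path* starts in $S$ and has all other vertices in $U$. An *$S$–$T$ path* starts in $S$, ends in $T$, and has its interior in $U$. We consider two kinds of families $\mathcal F$, whose members have at least one edge and at most $n^{1/10}$ vertices.

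- **Free families:** all paths in $U$ of one length, or all cycles in $U$ with lengths in a given set. Here we put $\rho=0$.
- **Anchored families:** all $S$–$U$ paths of one length, all $T$–$U$ paths of one length, or all $S$–$T$ paths with lengths in a given set. Here we assume $(d-1)\min(|S|,|T|)\ge1/\rho$ for a constant $\rho\in(0,1]$.

Let $X(G)$ count the members of $\mathcal F$ contained in $G$, and let $\mu=\mathbb EX$.

**Lemma 10** (Planting).

*(a) Let $K$ be a fixed graph with at most $n^{1/10}$ vertices and maximum degree at most 2. Suppose it has at most one vertex in each of $S,T$, and that these have degree 1. The expected number of members of $\mathcal F$ in $G\cup K$ with some but not all of their edges in $K$ is at most $(3\rho+o(1))\mu$.*

*(b) Independently of $G$, draw $P\in\mathcal F$ with probability $p^{|E(P)|}/\mu$. For every function $\Psi$,*
$$\mathbb E[X(G)\Psi(G)]=\mu\,\mathbb E\,\Psi(G\cup P).$$
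*Moreover, both $\Pr[X=0]$ and $d_{\rm TV}(G,G\cup P)^2$ are at most $1/\mu+3\rho+o(1)$.*

**Lemma 11** (Small components). *Fix $z$ active vertices, where $z\to\infty$ and $z\le n^{1/10}$. Make each other vertex active independently with probability $\alpha\le1/d$. With high probability, the fixed vertices lie in distinct components of the active subgraph of $G$, and these components are trees with at most $z^4$ vertices in total.*

### B.2 Connectivity and shortest path (Sections 3.1 and 3.2)

**Theorem 12** (Formal version of Theorems 2 and 3). *Let $d$ be admissible, $G\sim G(n,d/n)$, and $\epsilon\in(0,1)$. Then $\Pr[D=\infty]=1-\theta^2+o(1)$, and the following hold.*

*(a) Assume Conjecture 5. For all $\delta<1$ and $C$, there is $\kappa>0$ such that every $(\delta,C)$-bounded transformer $f$ of depth at most $\kappa\log J$ satisfies*
$$\Pr[f=D<\infty]\le\mathbb E\,h\!\left(\frac{WW'}{(d-1)n}\right)+o(1).$$

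*(b) For every $\beta>0$, some constant-depth transformer outputs $D$ with probability at least $\mathrm{Loc}_n(d)-\beta-o(1)$. Another decides whether $D<\infty$ with error at most $\beta+o(1)$.*

*(c) Some transformer of depth $O(\log J)$ outputs $D$ with high probability.*

*The transformers in (b) and (c) have one head, embedding dimension $O(N^\epsilon)$, and no pause tokens.*

The main step shows that a blind function is nearly independent of the distance between two large sets.

**Proposition 13** (Decoupling). *Let $d$ be admissible and $k=\lfloor\sqrt J\rfloor$, and let $G$ be as in B.1. Let $S,T\subseteq\Omega$ be disjoint sets of size $O(1)$, with $(d-1)\min(|S|,|T|)\ge1/\rho$ for a constant $\rho\in(0,1]$. Put $x=|S||T|/((d-1)n)$. For every $k$-blind $g$ with values in $\{0,1\}$ and every integer $0\le j\le2J$,*
$$\mathbb E\bigl[g(G)\,\mathbf 1\{\mathrm{dist}(S,T)>j\}\bigr]=e^{-xd^{j+1}}\,\mathbb E\,g(G)+O(\sqrt\rho)+o(1).$$
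*The constant in $O(\sqrt\rho)$ is absolute.*

*Proof.* Put $U=\Omega\setminus(S\cup T)$. Let $Y$ count the $S$–$T$ paths of length at most $j$, so that $\mathrm{dist}(S,T)>j$ exactly when $Y=0$. Its mean is
$$\Lambda=(1+o(1))\,x\,(d^{j+1}-d).$$
Since $xd=O(1/n)$, we have $e^{-\Lambda}=e^{-xd^{j+1}}+o(1)$. It therefore suffices to bound
$$\mathcal R=\mathbb E\bigl[g(G)(\mathbf 1\{Y=0\}-e^{-\Lambda})\bigr].$$

If $\Lambda\le\sqrt\rho$, both $\Pr[Y>0]$ and $1-e^{-\Lambda}$ are at most $\sqrt\rho$. If $\Lambda\ge1/\sqrt\rho$, both $e^{-\Lambda}$ and, by Lemma 10(b), $\Pr[Y=0]$ are $O(\sqrt\rho)+o(1)$. So assume that $\sqrt\rho<\Lambda<1/\sqrt\rho$.

**The Stein identity.** For integers $y\ge0$, let $\varphi(y)=\Lambda\int_0^1v^ye^{-\Lambda v}\,dv\in[0,1]$. Integration by parts gives
$$\varphi(y)-\frac y\Lambda\varphi(y-1)=\mathbf 1\{y=0\}-e^{-\Lambda},$$
where the second term is zero at $y=0$. Draw an $S$–$T$ path $P$ as in Lemma 10(b). Then
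$$\mathcal R=\mathbb E\bigl[g(G)\varphi(Y(G))\bigr]-\mathbb E\bigl[g(G\cup P)\varphi(Y(G\cup P)-1)\bigr].$$

**The switch.** The length $\ell$ of $P$ is at most $k+1$ with probability $O(d^{k+1}/(n\Lambda))=o(1)$. Condition on a value $\ell\ge k+2$. Write $P=(v_0,\dots,v_\ell)$ with $v_0\in S$, and put $a=v_1$ and $b=v_{k+1}$. Let $Q$ be a uniform path of length $k$ in $U\setminus V(P)$, running from $a'$ to $b'$.

Write $K^==P\cup Q=K_0\cup\Pi^=$. Here $\Pi^=$ consists of $Q$ and the segment of $P$ from $a$ to $b$, and $K_0$ consists of the remaining edges. Put $K^\times=K_0\cup\Pi^\times$. This is a uniformly random disjoint pair of an $S$–$U$ path of length $k+1$ and a $T$–$U$ path of length $\ell-1$.

Let $\approx$ denote equality up to $O(\sqrt\rho)+o(1)$. We claim that

$$\begin{aligned}
\mathbb E[g(G\cup P)\varphi(Y(G\cup P)-1)]
&\overset{1}{\approx}\mathbb E[g(G\cup K^=)\varphi(Y(G\cup K^=)-1)]\\
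&\overset{2}{\approx}\mathbb E[g(G\cup K^=)\varphi(Y(G))]\\
&\overset{3}{\approx}\mathbb E[g(G\cup K^\times)\varphi(Y(G))]\\
&\overset{4}{\approx}\mathbb E[g(G\cup K^\times)\varphi(Y(G\cup K^\times))]\\
&\overset{5}{\approx}\mathbb E[g(G)\varphi(Y(G))].
\end{aligned}$$

1. Given $P$, adding $Q$ changes the law of $G$ by $o(1)$. This is Lemma 10(b) for a free family with $\mu\to\infty$.

2. The only $S$–$T$ path inside $K^=$ is $P$, and $\Pr[P\subseteq G]\le p$. By Lemma 10(a), $Y(G\cup K^=)=Y(G)+1$ except with probability $3\rho\Lambda+o(1)\le3\sqrt\rho+o(1)$.

3. Take $\alpha=1/(d\ln^2n)$. Since $k=O(\sqrt{\log n})$, we have $\alpha(\alpha d)^kk^{-10}=n^{-o(1)}$, so the hypothesis of Lemma 9 holds. The active set $A$ is independent of $G$ and contains any given vertex with probability at most $\alpha+O(k/n)$. Hence
$$\Pr[Y(G)\ne Y(G-A)]\le\Lambda(j+1)(\alpha+O(k/n))=o(1).$$
Replace $Y(G)$ by $Y(G-A)$ on both sides, and condition on $K_0,a,a',b,b'$. The interior vertices of the two segments are uniform subject to avoiding $O(\log n)$ vertices. Their law is thus within $O(k\log n/n)$ of the one in Lemma 9. Now apply that lemma to $\Gamma\mapsto g(\Gamma\cup K_0)$.

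4. The graph $K^\times$ contains no $S$–$T$ path. By Lemma 10(a), $Y(G\cup K^\times)=Y(G)$ except with probability $3\sqrt\rho+o(1)$.

5. Remove the two paths of $K^\times$ one at a time using Lemma 10(b), conditioning on the second while removing the first. Both families have $\mu\ge(1-o(1))/\rho$, so each removal costs at most $2\sqrt\rho+o(1)$.

Hence $|\mathcal R|=O(\sqrt\rho)+o(1)$. ∎

*Proof of Theorem 12.* Fix $\beta\in(0,1/2)$. For constant $d$, we choose $\rho$ small in terms of $\beta$ and $d$, and then a large constant radius $r$. If $d\to\infty$, we choose $\rho$ small in terms of $\beta$ and take $r=0$.

**Revealing the neighborhoods.** Reveal all pairs with an endpoint at distance less than $r$ from $s$ or $t$. Let $S$ and $T$ be the spheres of radius $r$ around $s$ and $t$. Almost surely, $Z_r$ tends to $0$ or $\infty$. So, outside an event of probability $\beta+o(1)$, the two balls are disjoint, have size bounded by a constant, and fall into one of two cases.

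- *Dead:* $S$ or $T$ is empty. Then $D=\infty$.
- *Live:* $(d-1)\min(|S|,|T|)\ge1/\rho$.

For our choice of $r$, the dead case has probability $1-\theta^2+O(\beta)+o(1)$.

Condition on a live outcome. Let $\Omega$ be the set of vertices at distance at least $r$ from both $s$ and $t$. No pair inside $\Omega$ has been revealed, and
$$D=2r+\mathrm{dist}_{G[\Omega]}(S,T).$$
Let $k$ and $x$ be as in Proposition 13. If $f$ is $k$-blind, then $\mathbf 1\{f=2r+j\}$ is a $k$-blind function of $G[\Omega]$. Applying the proposition at $j-1$ and at $j$ gives, conditionally,

$$\Pr[f=D=2r+j]=h_j(x)\Pr[f=2r+j]+O(\sqrt\rho)+o(1)\qquad(1\le j\le2J).\tag{1}$$

Let $I=\{j\in\mathbb Z:\ xd^{j+1}>\beta,\ xd^j<1/\beta\}$. This is a nonempty interval with at most $2+2\log_d(1/\beta)$ elements, all equal to $J+O(1)$. Proposition 13 with $g=1$, applied at $\min I-1$ and at $\max I$, gives

$$\Pr[D-2r\notin I]\le2\beta+O(\sqrt\rho)+o(1).\tag{2}$$

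Choose $\rho$ so that $(2+2\log_d(1/\beta))\sqrt\rho\le\beta$. Since $\beta$ is arbitrary, (2) shows that
$$\Pr[D=\infty]=1-\theta^2+o(1),\qquad\Pr[2J<D<\infty]=o(1).$$
These two conclusions do not use the conjecture.

**Part (a).** For small enough $\kappa$, the transformer is $k$-blind by Lemma 8. Sum (1) over $I$ and use (2). Given a live outcome, the success probability is at most $h(x)+O(\beta)+o(1)$.

It remains to average $h(x)$. If $d\to\infty$, then $x=1/((d-1)n)$ and we are done. For constant $d$, observe that $h(dx)=h(x)$, and that $|h(x)-h(x')|\le|\ln(x/x')|$ for $x,x'>0$. On extinction $Z_r$ is eventually zero, and on survival $Z_r/d^r\to W>0$. With $Z'_r$ an independent copy of $Z_r$, bounded convergence therefore gives

$$\sup_n\left|\mathbb E\,h\!\left(\frac{Z_rZ_r'}{(d-1)n}\right)-\mathbb E\,h\!\left(\frac{WW'}{(d-1)n}\right)\right|\to0\qquad(r\to\infty).\tag{3}$$

For fixed $r$, the pair $(|S|,|T|)$ converges to $(Z_r,Z'_r)$ in total variation. Taking $r$ large and then $\beta$ small proves (a).

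**A local predictor.** Output $\infty$ if $S$ or $T$ is empty. Otherwise output $2r+j$, where $j\in I$ maximizes $h_j(x)$. Outside $I$ we have $h_j(x)\le\beta$. Given the balls, this prediction is constant and hence blind. By (1) and (3), its accuracy is at least $\mathrm{Loc}_n(d)-O(\beta)-o(1)$. By (2), it also decides connectivity with error $O(\beta)+o(1)$.

**Parts (b) and (c).** Use MPC with local memory $O(N^{\epsilon/2})$ and $\gamma=\epsilon/4$. Let $\mathcal D_i$ be the table of all triples $(u,v,\mathrm{dist}(u,v))$ with distance at most $i$, and let $B_i(v)$ be the ball of radius $i$ around $v$.

To obtain $\mathcal D_{2i}$, join $\mathcal D_i$ with itself on the middle vertex and keep the smallest sum for each pair. Sorting and prefix sums do this in $O(1)$ rounds, with total memory $O(N+\sum_v|B_i(v)|^2)$. We compute this sum first, and halt with an arbitrary answer if it exceeds $N^{1+\gamma}$.

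Balls are dominated by a $\mathrm{Bin}(n,p)$ branching process. By induction, its generation $i$ has second moment at most $(i+1)d^{2i}$. Thus $\mathbb E|B_i(v)|^2\le(i+1)^3d^{2i}$. Let $i^*$ be the largest power of two that is at most $\gamma J/4$. Then
$$\mathbb E\sum_v|B_{i^*}(v)|^2\le n^{1+\gamma/2+o(1)}.$$
By Markov's inequality, with high probability the protocol does not halt before reaching $\mathcal D_{i^*}$.

A constant number of doublings finds $|S|$ and $|T|$. After rescaling $\beta$, this implements the predictors in (b).

For (c), compute $\mathcal D_{i^*}$ in $O(\log J)$ rounds. Starting from the single entry $(s,s,0)$, perform $\lceil2J/i^*\rceil=O(1)$ joins with this table, keeping minima. Each join has size at most $|\mathcal D_{i^*}|$. This finds every distance from $s$ up to $2J$. Output $\infty$ if $t$ is not found. That answer is wrong only if $2J<D<\infty$, which has probability $o(1)$.

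Fact 6 converts these protocols into the required transformers. ∎

### B.3 Components and spanning forests (Section 3.3)

**Theorem 14** (Formal version of Theorem 4). *Assume Conjecture 5. For all $\delta<1$ and $C$, there is $\kappa>0$ such that every $(\delta,C)$-bounded transformer of depth at most $\kappa\log n$ succeeds with probability $o(1)$ at each of the following tasks.*

*(a) Output $\mathrm{comp}(G)$ for $G\sim G(n,1/n)$.*

*(b) Mark the edge tokens of a minimum spanning forest of $G(n,d/n)$, where $d$ is admissible and the edge tokens carry independent uniform weights from $[n^5]$.*

*Proof.* **Part (a).** Put $k=\lfloor n^{\eta/20}\rfloor$. By Lemma 8, it suffices to treat an integer-valued $k$-blind function $f$. Let $\Delta(G)=f(G)-\mathrm{comp}(G)$ be its error. We show that the law of $\Delta(G)$ is almost invariant under a shift by 1.

The expected number of cycles with lengths in $[k+2,k^2]$ is
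$$(1+o(1))\sum_{\ell=k+2}^{k^2}\frac1{2\ell}\to\infty.$$
Draw such a cycle $P$ as in Lemma 10(b), and let $\ell$ be its length. Choose a uniform oriented arc of $P$ with $k$ edges, from $a$ to $b$. Let $Q$ be a uniform path of length $k$ disjoint from $P$, from $a'$ to $b'$.

Write $K^==P\cup Q=K_0\cup\Pi^=$, where $\Pi^=$ consists of the arc and $Q$. Given $\ell$, the switched graph $K^\times=K_0\cup\Pi^\times$ is a single uniform path of length $\ell+k$. By Lemma 10(b), both $G\cup K^=$ and $G\cup K^\times$ have laws within $o(1)$ of that of $G$.

By Lemma 11 with $\alpha=1$, the $\ell+k+1$ planted vertices lie in distinct components of $G$ with high probability. In that case, adding $\Pi^=$ or $\Pi^\times$ to $G$ removes $2k$ components. Adding $K^=$ removes $\ell+k-1$, and adding $K^\times$ removes $\ell+k$. Therefore

$$\begin{aligned}
\Delta(G\cup K^=)+1&=f(G\cup K_0\cup\Pi^=)-\mathrm{comp}(G\cup\Pi^=)+\ell-k,\\
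\Delta(G\cup K^\times)&=f(G\cup K_0\cup\Pi^\times)-\mathrm{comp}(G\cup\Pi^\times)+\ell-k.
\end{aligned}$$

Condition on $K_0,a,a',b,b'$. The law of the interior vertices is within $O(k^3/n)$ of the one in Lemma 9. That lemma applies with $\alpha=d=1$, since $k^{-10}\ge n^{-\eta/2}$. It shows that the two right-hand sides have laws within $o(1)$ of each other. Hence
$$d_{\rm TV}\bigl(\Delta(G)+1,\ \Delta(G)\bigr)=o(1).$$
For every fixed $i$, it follows that $\Pr[\Delta=i]=\Pr[\Delta=0]+o(1)$. These probabilities sum to at most 1, so $\Pr[\Delta=0]=o(1)$.

**Part (b).** Call an edge *light* if its weight is at most $n^5/d$. The light edges form $G(n,p_1)$ with $p_1=1/n-O(d/n^6)$, whose law is within $o(1)$ of $G(n,1/n)$. If $G_1$ is the light subgraph, every minimum spanning forest has exactly $n-\mathrm{comp}(G_1)$ light edges.

For each vertex pair, draw in advance a uniform light weight. Also draw a status, either absent or present with a weight, from its law conditional on not being a light edge. Any graph $G_1$ now determines a weighted graph: use the first draw on the edges of $G_1$, and the second elsewhere. For $G_1\sim G(n,p_1)$, this has the law in (b).

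Fix the draws to maximize the transformer's success probability over $G_1\sim G(n,1/n)$. Running the transformer and counting its marked light edges gives an $O(L)$-round computable estimate of $\mathrm{comp}(G_1)$. Its success probability is at least that of the transformer, minus $o(1)$. For small $\kappa$, this estimate is blind by Lemma 8, so the proof of (a) applies. ∎

## C Proofs of the tools

### C.1 Proof of Lemma 8

Suppose that $f$ is $R$-round computable and not $k$-blind. We use it to multiply permutations, and then to count cycles.

**Reducing to one constraint.** For some frame and some Boolean function $g$ of $f$, conditioning on $\pi(a)=b$ and $\pi(a')=b'$ changes $\mathbb Eg$ by more than $2/n$. Impose $\pi(a')=b'$ first and $\pi(a)=b$ second. One of these steps changes the mean by more than $1/n$.

Suppose it is the second. The route from $a'$ to $b'$ has the same law before and after that step, so some fixed route preserves the gap. Add its edges to $F$ and remove its vertices from the layers.

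In either case, we obtain layers of size $w\ge n^{1-\eta}-1$ and vertices $a_0\in V_0$, $b_0\in V_k$ such that
$$p_1=\mathbb E[g\mid\pi(a_0)=b_0]\quad\text{and}\quad p_0=\mathbb E[g\mid\pi(a_0)\ne b_0]$$
differ by more than $1/n$.

**Multiplying permutations.** Identify each layer with $[w]$. Let $\pi_1,\dots,\pi_k$ be arbitrary permutations with composite $\pi$, and fix $u,v\in[w]$. Choose independent uniform permutations $\tau_0,\dots,\tau_k$ subject to $\tau_0(u)=a_0$ and $\tau_k(v)=b_0$. Set $\pi_i'=\tau_i\pi_i\tau_{i-1}^{-1}$.

Given $\tau_0$ and $\tau_k$, the new wiring is uniform among those with composite $\tau_k\pi\tau_0^{-1}$. If $\pi(u)=v$, this composite is uniform among the permutations that send $a_0$ to $b_0$. Otherwise it is uniform among those that do not. So $g$ accepts with probability $p_1$ in the first case and $p_0$ in the second.

Run $n^4$ independent trials in parallel and compare their mean with $(p_0+p_1)/2$. By Hoeffding's inequality, the error probability is at most $e^{-n^2/2}$. There are at most $(w!)^k\le n^n$ inputs, so some fixed choice of the randomness works for all of them. Fix such a choice for each pair $u,v$.

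Each adjacency entry in each trial is now a constant or a copy of an entry of an input permutation matrix. We can therefore multiply any $k$ permutation matrices of order $w$ in $R+O(1)$ rounds, using polynomially many machines with memory $O(n^\sigma)$.

**Counting cycles.** Put $\nu=2\lfloor w/4\rfloor$, and take an instance of Conjecture 5 on $\nu$ vertices. Define a permutation $\xi$ of its $2\nu$ oriented edges by sending $(u,v)$ to $(v,u')$, where $u'$ is the other neighbor of $v$. Extend $\xi$ to $[w]$ by fixed points. Each entry of its matrix depends on at most two input edges, so the matrix can be built in $O(1)$ rounds. The instance has two cycles exactly when $\xi^{\nu/2}$ is the identity.

Write $\nu/2$ in base $B=\lfloor k/2\rfloor$, and note that $B\le n/w\le\nu$. Horner's rule computes $\xi^{\nu/2}$ in at most $2\log\nu/\log B$ steps of the form $\zeta\mapsto\zeta^B\xi^e$, with $e<B$. Each step multiplies at most $k$ permutations. The total number of rounds is at most
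$$2(R+c)\frac{\log\nu}{\log B},\qquad c=c(\sigma,C').$$

This protocol has $\mathrm{poly}(\nu)$ machines and local memory $O(\nu^{\sigma/(1-\eta)})$, where $\sigma/(1-\eta)<1$. Conjecture 5 gives $R\ge(\kappa_0/2)\log B-c$, with $\kappa_0$ depending only on $\sigma,C'$. Since $k\to\infty$, the lemma holds with $\kappa_1=\kappa_0/4$. ∎

### C.2 Proof of Lemma 9

Put $q=k^{-5}$. Mark $a,a'$ as *starts* and $b,b'$ as *ends*, and leave the other planted vertices unmarked. Independently mark each remaining active vertex as a start with probability $q$, as an end with probability $q$, and otherwise leave it unmarked. Let $\chi$ record all activities and marks.

A *track* is a component of $\Gamma[A]$ that is a tree with exactly one start and exactly one end, at distance $k$ from each other. Its *spine* is the path between them. Let $w$ be the number of tracks. Let $\mathcal E$ be the event that both planted paths are spines and $w\ge n^{1-\eta}$.

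**The event $\mathcal E$ has probability $1-o(1)$.** The hypothesis implies $k\le n^{1/40}$. Condition on the planted vertices and apply Lemma 11 to them. With high probability, they lie in distinct trees of $G[A]$ with $O(k^4)$ vertices in total. These trees contain a further mark with probability $O(k^4q)=o(1)$. So both planted paths are spines with high probability.

There are $(1-o(1))n^{k+1}$ sequences of $k+1$ distinct unplanted vertices. Each forms an active path from a start to an end, with unmarked interior, with probability
$$\alpha^{k+1}p^kq^2(1-2q)^{k-1}.$$
Conditioning on the presence of its edges is the same as adding them to $G$. The preceding argument, now with $3k+3$ fixed vertices, shows that this path is then a spine with high probability. Thus
$$\mathbb Ew\ge(1-o(1))\,n\alpha(\alpha d)^kq^2\ge(3-o(1))\,n^{1-\eta}.$$

Resampling one pair changes its status with probability at most $2p$, and changes $w$ by at most 2. Resampling the activity and mark of an unplanted vertex $v$ changes $w$ by at most $\deg(v)+1$. The Efron–Stein inequality gives $\operatorname{Var}w=O(nd^2)=o(n^{2-2\eta})$. By Chebyshev's inequality, $w\ge n^{1-\eta}$ with high probability.

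**Rewiring preserves the frame.** On $\mathcal E$, let $V_i$ be the set of vertices in position $i$ of the spines, for $0\le i\le k$. Let $F$ be $\Gamma$ with all spine edges deleted.

In $F[A]$, the component of a spine vertex is a tree containing no other spine vertex and no other marked vertex. Consequently, any wiring $M$ joins these trees into exactly $w$ tracks, whose spines form $M$. All other active components are unchanged. So $(F\cup M,\chi)$ yields the same frame as $(\Gamma,\chi)$, and has the same number of edges.

**Rewiring preserves probabilities.** In either experiment, an outcome $(\Gamma,\chi)$ on $\mathcal E$ determines $u$ and $u'$, because they are the interiors of the spines that start at $a$ and $a'$. The probability of this outcome together with $\mathcal E$ is the product of three factors:

- the probability of the choice $u,u'$, which is a constant;
- the factor $p^{|E(\Gamma)|-2k}(1-p)^{\binom{|\Omega|}2-|E(\Gamma)|}$ from the unplanted pairs;
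- the probability of the activities and marks of the unplanted vertices.

The last factor depends only on $\chi$, since $u,u'$ always consist of $2k-2$ active unmarked vertices. The product is therefore the same for all wirings of a frame that meet the endpoint constraint, and it is the same in both experiments.

The constraint is $\pi(a)=b,\ \pi(a')=b'$ in one experiment, and $\pi(a)=b',\ \pi(a')=b$ in the other. Equally many wirings satisfy each. So, given $\mathcal E$, the frame and $\chi$ have the same joint law in both experiments. Given these as well, the wiring is uniform subject to its constraint.

By blindness, the two conditional laws of $f(\Gamma)$ differ by at most $4/n$. The other two coordinates are determined by the frame and $\chi$, because $G-A=F-A$ and $\mathrm{comp}(\Gamma[A])=\mathrm{comp}(F[A])-wk$. ∎

### C.3 Proof of Lemma 10

**Part (a).** Put $\lambda=n^{1/10}$. It suffices to treat one length at a time. Count members as vertex sequences, which multiplies both the count in question and $\mu$ by the same factor.

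The edges that a member shares with $K$ form vertex-disjoint maximal runs. Call a run *anchored* if it includes a position that is required to lie in $S$ or in $T$. No run includes two such positions, since some edge of the member lies outside $K$.

Prescribe the positions and vertices of all runs, and compare the resulting expected count with $\mu$. A run with $e$ edges gains a factor $p^{-e}$, but fixes $e+1$ vertices. Its net factor is $d^{-e}/n$ if it is unanchored, and $d^{-e}/|S|$ or $d^{-e}/|T|$ if it is anchored. Replacing the exact numbers of vertex choices by powers of $n$ costs an overall factor of at most $(1-O(\lambda/n))^{-\lambda}=1+o(1)$.

An anchored run is determined by its length, because it starts at a specified vertex of degree 1 in $K$. The runs anchored in $S$ therefore contribute at most $\sum_{e\ge1}d^{-e}/|S|\le\rho$, and likewise for $T$. An unanchored run is specified by its position, length, first vertex, and direction, in at most $2\lambda^3$ ways. Summing over all nonempty collections of runs bounds the ratio to $\mu$ by
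$$(1+o(1))\Bigl[(1+\rho)^2\sum_{i\ge0}(2\lambda^3/n)^i-1\Bigr]\le3\rho+o(1).$$

**Part (b).** Conditional on containing a fixed member $P$, the graph $G$ has the law of $G\cup P$. Summing over $P$ proves the identity. In particular, the law of $G\cup P$ has density $X/\mu$ with respect to that of $G$.

The only member of $\mathcal F$ contained in $P$ is $P$ itself. Taking $\Psi=X$ and using (a),
$$\mathbb EX^2=\mu\,\mathbb EX(G\cup P)\le\mu\bigl(\mu+1+(3\rho+o(1))\mu\bigr).$$
Thus $\operatorname{Var}(X/\mu)\le1/\mu+3\rho+o(1)$. Chebyshev's inequality bounds $\Pr[X=0]$, and Cauchy–Schwarz bounds $d_{\rm TV}(G,G\cup P)=\tfrac12\mathbb E|X/\mu-1|$. ∎

### C.4 Proof of Lemma 11

Explore from all $z$ fixed vertices at once. When processing an active vertex, test only its pairs with vertices not yet seen. Reveal a vertex's activity when it is first seen.

Since $\alpha p\le1/n$, the exploration forest is dominated by $z$ branching processes with offspring law $\mathrm{Bin}(n,1/n)$. By the hitting-time formula, such a process has total size $i$ with probability
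$$\frac1i\Pr[\mathrm{Bin}(ni,1/n)=i-1]=O(i^{-3/2}).$$
So all $z$ trees have at most $z^3$ vertices, except with probability $O(z\cdot z^{-3/2})=o(1)$.

Any further edge among these at most $z^4$ vertices lies on an untested pair. Such an edge exists with probability at most $z^8p=o(1)$. If there is none, the exploration trees are exactly the components in question. ∎
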